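# A randomized linear time algorithm with ratio below two for the minimum weight vertex cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for the minimum weight vertex cover problem that takes $O(n+m)$ time, with no logarithmic factors, on graphs with $n$ vertices and $m$ edges. Arithmetic on real numbers is charged unit cost. The cover always weighs at most twice the optimum, and with probability at least 0.99 the ratio is at most $2-\Omega(\sqrt{\log\log n/\log n})$. For graphs of degeneracy at most $d$, with $d\ge16$, the ratio is then also at most $2-\Omega(\min\{\log\log d/\log d,\ (\log\log n)^{-b}\})$, where $b$ is an absolute constant.

*Keywords:* Approximation algorithms; Randomized algorithms; Analysis of algorithms

## 1. Introduction

We show that approximation ratios of the kind obtained for weighted vertex cover by semidefinite programming can be reached in linear time by a randomized algorithm. The time bound is $O(n+m)$ for every graph and every choice of non-negative weights.

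A *vertex cover* is a set of vertices that meets every edge, so its complement is an independent set. Given vertex weights $W$, we write $f^*$ for the least weight of a cover and $\hat f$ for the weight of the cover that an algorithm returns. A graph has *degeneracy* at most $d$ if each of its subgraphs has a vertex of degree at most $d$. This holds in particular when the maximum degree is at most $d$.

Bar-Yehuda and Even [4] obtained $\hat f\le2f^*$ in linear time. Gonzalez [9] gave the following procedure, called GMM, together with an analysis that avoids linear programming. Visit the edges in turn, and give each the largest value for which the total at neither endpoint exceeds that endpoint's weight. A vertex whose total equals its weight is *saturated*, and the set $S$ of saturated vertices is a cover. If $F^*$ is an optimal cover, then every edge at a vertex of $S\setminus F^*$ ends in $F^*$. Hence $W(S\setminus F^*)\le f^*$ and $W(S)\le2f^*$.

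Smaller ratios have been obtained with more time. Bar-Yehuda and Even [5] and Monien and Speckenmeyer [16] reached $2-\Omega(\log\log n/\log n)$ by removing short odd cycles. Using semidefinite programming, Halperin [10] reached $2-(2-o(1))\ln\ln d/\ln d$ for maximum degree $d$, and Karakostas [13] reached $2-\Omega(1/\sqrt{\log n})$ in general. Under the Unique Games Conjecture, Halperin's bound is asymptotically optimal for large fixed $d$ [3]. A recent preprint [19] proves that every constant ratio below two is NP-hard to attain.

Our algorithm takes $O(n+m)$ time and, with probability at least 0.99, has ratio at most $2-c\max\{\varepsilon_1,\varepsilon_2\}$, where

$$\varepsilon_1=\sqrt{\frac{\ln\ln n}{\ln n}},\qquad \varepsilon_2=\min\Big\{\frac{\ln\ln d}{\ln d},\ \frac1{(\ln\ln n)^{b}}\Big\}.$$

Here $d$ is the larger of 16 and the degeneracy, and $b,c>0$ are absolute constants. The term $\varepsilon_1$ exceeds that of [13] by a factor $\sqrt{\ln\ln n}$. The term $\varepsilon_2$ has the order of Halperin's whenever $\ln d\ge(\ln\ln n)^{b+1}$. For smaller $d$ we obtain Halperin's order in nearly linear time.

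The main point is that these ratios take no more time, up to a constant factor, than GMM. Among vertices of large degree we run a slower algorithm on a sample of the edges. Its output is not independent, but it induces a sparse graph that still has a large independent set. For sparse graphs we give a method whose overhead is only polynomial in $\log\log n$. A sample of the vertices then absorbs this overhead.

Several ingredients come from earlier work. We use the matrix multiplicative weights method of Arora and Kale [1] and the threshold rounding of [10,14]. Section 2.3 follows the chaining argument of Arora, Rao and Vazirani [2], which was applied to vertex cover in [13]. Chaining along correlated Gaussian directions, analyzed by reverse hypercontractivity, is due to Sherman [20]. Our procedure MATCH is a continuous version of the local greedy matching of [6,18,21]. Kale and Seshadhri [12] used signed random walks, as we do in Section 2.5, for the maximum cut problem.

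## 2. Linear time algorithm for minimum weight vertex cover

Arithmetic, elementary functions, and uniform or Gaussian random draws have unit cost. A fixed discrete distribution can then be sampled in constant time after linear preprocessing. The degeneracy $d$ of a graph, and an orientation with out-degrees at most $d$, can be computed in linear time by repeatedly deleting a vertex of least degree.

Put $L=\ln n$ and $\Lambda=\ln\ln n$. We assume that $n$ is large, since graphs of bounded size can be solved exactly. We say that an object *can be found* within a time bound if this happens with probability at least a positive constant. When we speak of *expected time*, the procedure repeats until it succeeds.

### 2.1. From covers to independent sets

The *signature* $\chi$ of an independent set is $+1$ on the set and $-1$ elsewhere. Thus $\chi_x+\chi_z\le0$ for every edge $xz$. For any weights $w\ge0$ and any signature $\chi$, the bound of two for GMM gives

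$$w(\text{unsaturated vertices})\ \ge\ w\cdot\chi=\sum_x w_x\chi_x. \tag{1}$$

An *instance* is a graph with a positive probability vector $\pi$ on its vertices. The *measure* of a set $A$ is $\pi(A)$, and $N\le n$ and $M$ denote the numbers of vertices and edges. An instance is *$\eta$-good* if $\pi\cdot\chi\ge-\eta$ for some signature $\chi$. It is *paired* if we are given a probability distribution $y$, supported on $O(N)$ edges, with $\pi_x=\frac12\sum_{e\ni x}y_e$.

Fix $0<\varepsilon\le10^{-4}$. A *target* is an independent set of measure at least $14\varepsilon$.

**Lemma 1.** *In linear time one can compute a cover of $G$ of weight at most $2f^*$ and, unless that weight is at most $(2-\varepsilon)f^*$, a $10\varepsilon$-good instance $(H,\pi)$ on an induced subgraph of $G$. Any target in this instance yields, in linear time, a cover of weight at most $(2-\varepsilon)f^*$.*

**Proof.** Run GMM, and let $S$ and $U$ be the saturated and unsaturated vertices. We may assume $W(S)>(2-\varepsilon)f^*$. Scale so that $W(S)=1$. Then $f^*\le(1+\varepsilon)/2$. Let $I$ be the complement of an optimal cover $F^*$, and let $\chi$ be its signature. We have $W(S\cap I)\ge1-f^*\ge(1-\varepsilon)/2$. Also $W(S\cap I)\le f^*$, so $W(S\cap F^*)\ge1-f^*$ and $W(U\cap F^*)\le2f^*-1\le\varepsilon$.

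Run GMM again on the edges between $S$ and $U$, with weights $W$ on $S$ and $2W$ on $U$. Let $\sigma$ be the total edge value, $U'$ the saturated part of $U$, and $W'$ the weight left unused on $S$. Let $H$ be induced by the vertices with $W'>0$. For every independent set $J$ of $H$, the set $(S\setminus J)\cup U'$ is a cover of weight at most $1-W'(J)+\sigma/2$.

The edges of the second run that meet $S\cap I$ end in $U\cap F^*$, so their value is at most $2\varepsilon$. Hence $W'(S\cap I)\ge(1-5\varepsilon)/2$. Since $W'(S)=1-\sigma$, we get $W'\cdot\chi\ge\sigma-5\varepsilon$.

If $\sigma\ge12\varepsilon$, then (1) provides $J$ with $W'(J)\ge\sigma-5\varepsilon$. The resulting cover weighs at most $1-\varepsilon\le(2-\varepsilon)f^*$. Otherwise put $\pi=W'/(1-\sigma)$. Then $\pi\cdot\chi\ge-10\varepsilon$. A target has $W'(J)\ge7\varepsilon$, which again gives weight at most $1-\varepsilon$. In either case we retain the lightest cover seen. □

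**Lemma 2.** *Let $(H,\pi)$ be $10\varepsilon$-good, and let $A$ be a non-empty set of vertices. In linear time we either obtain a target, or the following hold.*

*(i) $H[A]$ with measure $\pi/\pi(A)$ is $(24\varepsilon/\pi(A))$-good.*

*(ii) If $\pi(A)\ge1/3$, we obtain a paired $152\varepsilon$-good instance on an induced subgraph of $H[A]$, whose measure is pointwise at most $4\pi$.*

**Proof.** Run GMM on $H-A$. If it gives no target, then $\sum_{x\notin A}\pi_x\chi_x<14\varepsilon$ by (1). So $\sum_{x\in A}\pi_x\chi_x\ge-24\varepsilon$, which is (i).

Next run GMM on $H[A]$, and let $\pi'_x\le\pi_x$ be the total edge value at $x$. If there is again no target, then $\sum_{x\in A}(\pi_x-\pi'_x)<14\varepsilon$. Hence $\pi'\cdot\chi\ge-38\varepsilon$ and $\pi'(A)\ge1/4$. Discard the vertices with $\pi'_x=0$ and normalize. The normalized edge values form a pairing, because every edge of positive value saturates a new vertex. □

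### 2.2. Three standard tools

The first tool is the sampling argument used in filtering [15].

**Lemma 3.** *Keep each edge of a graph on at most $n$ vertices independently with probability $1/R$. With probability at least $1-1/n$, every set that is independent in the sample induces a subgraph of degeneracy at most $6LR$ in the original graph.*

**Proof.** A set of $j$ vertices that spans more than $3jLR$ edges is independent in the sample with probability at most $n^{-3j}$. Sum over the at most $n^j$ such sets and over $j$. □

The second is the rounding of [10,14]. Throughout, $g$ denotes a standard Gaussian vector. For a unit vector $u$ and $t\ge0$ we use the bounds $e^{-t^2}/3\le\Pr[g\cdot u\ge t]\le e^{-t^2/2}$.

**Lemma 4.** *Let $A$ induce a graph of degeneracy at most $d$, where $d\ge1$. Suppose that unit vectors $u_x$ satisfy $\|u_x+u_z\|^2\le\lambda$ on its edges, where $0<\lambda\le1$. One Gaussian projection gives an independent set of expected measure at least $\pi(A)(6d)^{-\lambda}/6$.*

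**Proof.** Orient the edges with out-degrees at most $d$, and put $t^2=\lambda\ln(6d)$. Select $x$ if $g\cdot u_x\ge t$ and no out-neighbor of $x$ satisfies this inequality. Both ends of an edge satisfy it with probability at most $e^{-2t^2/\lambda}=(6d)^{-2}$. So $x$ is selected with probability at least $(6d)^{-\lambda}/3-1/(36d)\ge(6d)^{-\lambda}/6$. □

The third is the method of [1]. Fix $\pi$ and an unknown $\chi\in\{\pm1\}^N$. A *proposal* $(v,a)$ consists of vectors $v_x$ and numbers $a_x\in[-1,1]$. A *test* is an expression

$$\mathcal T(v,a)=\beta_0+\sum_x\beta_xa_x+\sum_jc_j\|v_{x_j}\pm v_{z_j}\|^2$$

with the following two properties.

- For every $x$, both $|\beta_x|$ and $\sum_{j:x_j=x}|c_j|+\sum_{j:z_j=x}|c_j|$ are at most $\pi_x$.
- $\mathcal T(\chi,\chi)\le0$, where the $\chi_x$ are read as one-dimensional vectors.

We allow $x_j=z_j$. For example, $\sum_{x\in Z}\pi_x(1-\|v_x\|^2)$ is a test for every set $Z$. With $Z=\{x:\|v_x\|^2<1/2\}$ we call it the *norm test*. Its value is at least $\pi(Z)/2$.

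**Lemma 5.** *Let $L^{-4}\le\xi\le1$. One can generate proposals in dimension $O(L/\xi^2)$ so that, with probability at least $1-1/n$, only $O(L/\xi^2)$ successive proposals can be answered by tests of value at least $\xi$. If the tests have at most $s$ terms, where $s\ge N$, the total time is $sL^{O(1)}$.*

**Proof.** Substitute $v_x=\zeta_x/\sqrt{\pi_x}$, with $\zeta_x$ real, in the quadratic part of the $r$th test. This gives a form $\zeta^{\mathsf T}B_r\zeta$ with $\|B_r\|\le2$. Put $\gamma=\xi/20$, $Y_r=\gamma\sum_{i<r}B_i$ and $X_r=e^{-Y_r}/\operatorname{Tr}e^{-Y_r}$. The matrix multiplicative weights inequality [1] states that, for every unit vector $\zeta$,

$$\sum_{r\le R}\operatorname{Tr}(B_rX_r)\le\sum_{r\le R}\zeta^{\mathsf T}B_r\zeta+4\gamma R+\frac{\ln N}{\gamma}.$$

We apply it with $\zeta_x=\sqrt{\pi_x}\chi_x$.

Start with $a=0$. After each test, subtract $\gamma\beta_x/\pi_x$ from $a_x$ and truncate to $[-1,1]$. As in [22], telescoping $\sum_x\pi_x(a_x-\chi_x)^2$ shows that the sum of $\sum_x\beta_x(a_x-\chi_x)$ over $R$ rounds is at most $1/(2\gamma)+\gamma R/2$.

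To obtain the vectors, replace $e^{-Y_r/2}$ by its Taylor polynomial of degree $O(L/\xi)$. During the first $O(L/\xi^2)$ rounds $\|Y_r\|=O(L/\xi)$, so each eigenvalue has relative error at most $\xi/100$. Multiply on the left by a fresh Gaussian matrix with $O(L/\xi^2)$ rows. Let $v_x$ be column $x$ divided by $\sqrt{\pi_x}$, and rescale so that $\sum_x\pi_x\|v_x\|^2=1$. Only sparse matrix–vector products are needed.

By the Johnson–Lindenstrauss lemma [11], with probability $1-n^{-2}$ the projection preserves all the quantities $\|v_x\pm v_z\|^2$, up to a common scale, within a factor $1\pm\xi/20$. The quadratic part of the test is then within $\xi/2$ of $\operatorname{Tr}(B_rX_r)$. Adding the inequalities and using $\mathcal T(\chi,\chi)\le0$ gives $R\xi/2\le4.5\gamma R+(L+\frac12)/\gamma$. Hence $R=O(L/\xi^2)$. □

We shall also use the following inequality for $u_x=v_x/\|v_x\|$:

$$\|v_x\pm v_z\|^2\ge\|v_x\|\,\|v_z\|\,\|u_x\pm u_z\|^2. \tag{2}$$

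The difference between its two sides is $(\|v_x\|-\|v_z\|)^2$.

### 2.3. Finding stretched walks

We need to sample the partner of a point in a fractional matching without constructing the matching. Let $\mu$ be a finite measure on a set of states. Let $\kappa(\omega,d\omega')$ be a kernel of bounded total mass such that $\mu(d\omega)\kappa(\omega,d\omega')$ is symmetric.

```
procedure MATCH(ω, τ)
  Run a clock from 0 to τ, during which offers ω′ arrive
    as a Poisson process with rate κ(ω, dω′);
  When ω′ is offered at time s, call MATCH(ω′, s) with fresh
    randomness, and if it returns "free", stop and return ω′;
  If the clock reaches τ, return "free";
end of procedure;
```

The expected number of calls is at most $\exp(\tau\sup_\omega\int\kappa(\omega,d\omega'))$, so the procedure terminates.

**Lemma 6.** *Run MATCH$(\omega,T)$ with $\omega$ distributed according to $\mu$, and let $\varphi(\omega)$ be the probability that it returns "free".*

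*(i) The measure of the pairs (initial state, returned state) is symmetric.*

*(ii) Its total mass is at least $T\iint\varphi(\omega)\varphi(\omega')\mu(d\omega)\kappa(\omega,d\omega')$.*

*(iii) Suppose that every clock at a state $\omega$ is charged $h(\omega)$ per unit of time, where $h\ge0$ is bounded. The expected charge of all calls, integrated over $\mu$, is $T\int h\,d\mu$.*

**Proof.** Let $\varphi_\tau(\omega)$ be the probability that MATCH$(\omega,\tau)$ returns "free". Then $\partial_\tau\varphi_\tau=-\varphi_\tau\cdot\kappa\varphi_\tau$. With respect to $\mu\kappa$, the pairs have density $\int_0^T\varphi_s(\omega)\varphi_s(\omega')\,ds$. This gives (i), and it gives (ii) because $\varphi_s$ decreases in $s$.

The expected charge $C_\tau(\omega)$ of MATCH$(\omega,\tau)$ satisfies $\partial_\tau C_\tau=\varphi_\tau(h+\kappa C_\tau)$. Put $R_\tau=1+(T-\tau)\kappa\varphi_\tau$. Differentiation gives

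$$\partial_\tau R_\tau=-\kappa(\varphi_\tau R_\tau),\qquad \varphi_\tau R_\tau=-\partial_\tau[(T-\tau)\varphi_\tau].$$

By the symmetry of $\mu\kappa$, the two terms containing $C_\tau$ cancel in the derivative of $\int C_\tau R_\tau\,d\mu$. That derivative is therefore $\int h\varphi_\tau R_\tau\,d\mu$. Integrate from $0$ to $T$, using $C_0=0$, $R_T=1$ and $\varphi_0=1$. □

Given unit vectors $u_x$, the *stretch* of a walk $x_0,\dots,x_j$ is $\|u_{x_0}-(-1)^ju_{x_j}\|^2$. Put $t=\sqrt{\Lambda/10}$ and $k=\lceil24\sqrt L/t\rceil$, so that $k=O(\sqrt{L/\Lambda})$.

**Lemma 7.** *There is a number $K=\exp(O(\sqrt{L\Lambda}))$ with the following property. In an instance, let $\Gamma$ be a set of measure at least $1/8$. Suppose that each $x\in\Gamma$ has $\pi_x\ge1/(50N)$ and a unit vector $u_x$ of dimension $O(L^9)$. In expected time $O((N+M)K)$ one obtains either*

*(a) an independent subset of $\Gamma$ of measure at least $L^{-1/10}/60$, or*

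*(b) $O(N)$ weighted walks in $\Gamma$, each with at most $k$ edges and stretch above $10^{-4}$, whose total weight is at least $L^{-3}$ and whose weight through any vertex $x$ is at most $2\pi_x$.*

**Proof.** Let $S_g=\{x\in\Gamma:g\cdot u_x\ge t\}$. An edge $xz$ inside $\Gamma$ has *level* $i$ if $2^{-i-1}<\min\{\pi_x,\pi_z\}\le2^{-i}$. There are at most $2L$ non-empty levels.

For a given level, define PARTNER$(x,g)$ as follows. It fails if $x\notin S_g$. Otherwise it runs MATCH$(x,1)$ on $S_g$, with $\mu=\pi$ and with rate $\min\{\pi_x,\pi_z\}/\pi_x$ along each edge $xz$ of that level. It succeeds if a vertex is returned.

To generate the offers, draw candidates along all edges of the level and discard those outside $S_g$. By Lemma 6(iii), if $x$ is drawn from $\pi$, the expected number of candidates is at most $2^{1-i}M$ for every $g$. Let $\alpha(x,g)$ be the probability of success, and put $\bar\alpha=\sum_x\pi_x\mathbb E_g\alpha(x,g)$.

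*Case 1: $\bar\alpha<L^{-3/2}$ at every level.* For fixed $g$, imagine running PARTNER independently at every vertex and level. Take the vertices where some run succeeds, and the lighter end of each edge of $S_g$ that is still uncovered. This covers the graph induced by $S_g$. By Lemma 6(ii), its expected measure, averaged over $g$, is at most $2\cdot2L\cdot L^{-3/2}$.

GMM on $S_g$ therefore leaves an independent set of expected measure at least $L^{-1/10}/24-8L^{-1/2}\ge L^{-1/10}/30$. One draw of $g$ gives (a) with probability at least $L^{-1/10}/60$.

*Case 2: $\bar\alpha\ge L^{-3/2}$ at some level $i$.* Put $\rho=1-1/k$ and $T=L^{6k}$. A *turn* at $x$ is a second use of MATCH, with time limit $T$, in which the states are directions $g$. Its measure $\mu$ has density $\alpha(x,\cdot)$ with respect to Gaussian measure. At state $g$, candidates

$$g'=\zeta u_x-\rho g^\perp+\sqrt{1-\rho^2}\,h^\perp \tag{3}$$

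arrive at rate one. Here $\zeta$ and $h$ are a fresh Gaussian scalar and vector, and $\perp$ denotes the component orthogonal to $u_x$. A candidate becomes an offer if a fresh run of PARTNER$(x,g')$ succeeds. For Gaussian $g$, the pair $(g,g')$ in (3) is exchangeable, so the symmetry needed in Lemma 6 holds.

A *particle* starts by drawing $x_0$ from $\pi$ and a Gaussian $g_0$, and sets $x_1=\mathrm{PARTNER}(x_0,g_0)$. For $j=1,\dots,k$ it makes a turn at $x_j$ from $g_{j-1}$. The turn returns $g_j$, and $x_{j+1}$ is the partner found when $g_j$ was offered. The particle dies if its first call fails or if a turn returns "free".

Let $\nu$ be the measure on pairs $(x,g)$ with density $\alpha$ with respect to $\pi$ times Gaussian measure. By Lemma 6(i), moving to a partner, conditioned on success, preserves $\nu$, and a turn maps $\nu$ to a measure at most $\nu$. By induction, the laws of $(x_j,g_{j-1})$ and $(x_j,g_j)$, restricted to particles still alive, are at most $\nu$.

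We first bound the probability of dying in a turn. Borell's inequality [7,17] states that standard Gaussian vectors $g,g'$ with correlation $\rho\in[0,1)$ satisfy

$$\mathbb E[\psi_1(g)\psi_2(g')]\ge\|\psi_1\|_{1-\rho}\|\psi_2\|_{1-\rho}$$

for all $\psi_1,\psi_2\ge0$. For functions with values in $[0,1]$ and our $\rho$, the right side is at least $(\mathbb E\psi_1\,\mathbb E\psi_2)^k$.

Fix $x$ and put $\psi(g)=\alpha(x,g)\varphi(g)$, where $\varphi$ refers to the turn at $x$. For the pair in (3), Lemma 6(ii) gives $\mathbb E[\psi(g)\psi(g')]\le1/T$. Average over the two independent components along $u_x$, change the sign of $g^\perp$, and apply Borell's inequality. This yields $(\mathbb E\psi)^{2k}\le1/T$, that is, $\mathbb E\psi\le L^{-3}$. So a particle survives with probability at least $L^{-3/2}-kL^{-3}$.

We next show that almost all survivors have a prefix $x_0,\dots,x_j$, with $j\le k$, of stretch above $10^{-4}$. Let $r_j$ be the component of $u_{x_0}$ orthogonal to $u_{x_j}$. It is fixed before turn $j$, whose outermost clock draws at most $T$ candidates in expectation. Except with probability $2k/T$, all these candidates, over all $j$, satisfy $|h\cdot r_j|\le2\|r_j\|\sqrt{\ln T}$.

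Assume this, and suppose that no prefix has stretch above $10^{-4}$. Then $\|r_j\|\le1/100$ and $(-1)^ju_{x_j}\cdot u_{x_0}\ge1/2$. Since $x_j$ belongs to both $S_{g_{j-1}}$ and $S_{g_j}$, equation (3) gives

$$g_j+\rho g_{j-1}=s_ju_{x_j}+\sqrt{1-\rho^2}\,h^\perp\quad\text{with }s_j\ge t.$$

So the numbers $Y_j=(-1)^jg_j\cdot u_{x_0}$ satisfy $Y_0\ge0$ and

$$Y_j\ \ge\ \rho Y_{j-1}+\frac t2-\sqrt{\frac2k}\cdot\frac{2\sqrt{6k\Lambda}}{100}\ \ge\ \rho Y_{j-1}+\frac t4.$$

Consequently $Y_k\ge kt(1-\rho^k)/4\ge kt/8\ge3\sqrt L$. But the law of $g_k$ is dominated by Gaussian measure, under which $\max_x|g\cdot u_x|\ge3\sqrt L$ has probability at most $2n^{-7/2}$. Hence a particle yields a stretched prefix with probability at least $L^{-3/2}/2$.

Now generate independent particles, and give each stretched prefix the weight $w=2^{-i-1}$. We have $w\ge1/(100N)$, and $w<\pi_x$ for every $x$ on the prefix. Call $x$ *full* once the retained walks through it weigh at least $\pi_x$. Retain a prefix if it has no full vertex, taking at most one per particle. The weight through $x$ then never exceeds $2\pi_x$.

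While the total retained weight is below $L^{-3}$, the full vertices have measure at most $(k+1)L^{-3}$. Each $x_j$ has law at most $\pi$, so a new particle meets a full vertex with probability at most $(k+1)^2L^{-3}\le L^{-2}$. It therefore contributes a walk with probability at least $L^{-3/2}/4$. At most $1/w$ walks are needed. Thus $\lceil8L^{3/2}/w\rceil$ particles give (b) with probability at least $1/2$.

*Running time.* By Lemma 6(iii) and the domination by $\nu$, the calls to PARTNER in one turn have intensity at most $T$ times the product of $\pi$ and Gaussian measure. A particle thus takes expected time $TL^{O(1)}(1+wM)$, and all particles of a level take $TL^{O(1)}(N+M)$. This bound holds whatever the value of $\bar\alpha$.

Try Case 1 and then Case 2 at every level, and repeat until (a) or (b) is obtained. The expected number of repetitions is $O(L^{1/10})$. Since $\ln T=6k\Lambda=O(\sqrt{L\Lambda})$, we may take $K=TL^{O(1)}$. □

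### 2.4. Paired instances

**Lemma 8.** *Consider a paired $\eta$-good instance, where $L^{-2}\le\eta\le1/34$.*

*(a) If its degeneracy is at most $d$ and $\delta=(6d)^{-34\eta}\ge1/L$, an independent set of measure $\Omega(\delta)$ can be found in time $(N+M)L^{O(1)}$.*

*(b) If $\eta\le c_0\sqrt{\Lambda/L}$, where $c_0>0$ is a small absolute constant, an independent set of measure $\Omega(L^{-1/5})$ can be found in time $(NK+M)L^{O(1)}$.*

**Proof.** Let $\chi$ be a signature with $\pi\cdot\chi\ge-\eta$. For a walk $P=(x_0,\dots,x_j)$ define

$$\Delta(P)=\|v_{x_0}-(-1)^jv_{x_j}\|^2+2\sum_{i=1}^j(a_{x_{i-1}}+a_{x_i}).$$

At $(v,a)=(\chi,\chi)$ we have $\Delta(P)\le0$. Indeed, every term of the sum is non-positive. The square is either 0 or 4, and it is 4 only if some edge of $P$ has $\chi=-1$ at both ends.

Apply Lemma 5 with $\xi=L^{-4}$. For (b), first sample the edges with probability $1/K$. Treat each proposal in three steps, and pass to the next proposal as soon as a test is returned.

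*Step 1.* If $\{x:\|v_x\|^2<1/2\}$ has measure at least $1/10$, return the norm test. Next let $F$ be the set of edges $xz$ with $a_x+a_z<-8\eta$. If $y(F)\ge1/2$, return

$$-\eta-\tfrac12\sum_{xz\in F}y_{xz}(a_x+a_z).$$

Its value is at least $\eta$, while at $(\chi,\chi)$ it is at most $-\eta-\pi\cdot\chi\le0$.

If $y(F)<1/2$, the vertices with $a_x\ge-4\eta$ have measure at least $1/4$. Then

$$\Gamma=\{x:\ \|v_x\|^2\ge1/2,\ a_x\ge-4\eta,\ \pi_x\ge1/(50N)\}$$

has measure at least $1/4-1/10-1/50>1/8$. Put $u_x=v_x/\|v_x\|$. By (2), a walk in $\Gamma$ with $j$ edges satisfies

$$\Delta(P)\ge\tfrac12\,\mathrm{stretch}(P)-16j\eta. \tag{4}$$

*Step 2.* For (a), put $A=\Gamma$. For (b), apply Lemma 7 to the sampled graph. If it gives walks $P$ with weights $w_P$, return $\frac1{8k}\sum_Pw_P\Delta(P)$. The bound $2\pi_x$ on the weight through $x$ makes this a test. For small $c_0$ we have $16k\eta\le10^{-4}/4$, so by (4) its value is $\Omega(L^{-3}/k)\ge\xi$. Otherwise let $A$ be the set given by Lemma 7(a). By Lemma 3, it has degeneracy at most $6LK$ in the instance before sampling.

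*Step 3.* Consider all edges of the instance inside $A$ that have stretch above $34\eta$. Run GMM on them with weights $\pi$, obtaining values $w_e$. If the saturated vertices have measure at least $\pi(A)/2$, then $\sum_ew_e\ge\pi(A)/4$. In that case return the test $\frac12\sum_ew_e\Delta(e)$. By (4), its value is at least $\eta\pi(A)/8\ge\xi$.

Otherwise apply Lemma 4, with $\lambda=34\eta$, to the unsaturated part of $A$. Repeat the rounding until it gives half the measure promised there, and stop. This takes $L^{O(1)}$ trials in expectation.

By Lemma 5, we reach this last step within $O(L^9)$ proposals. In (a) the measure obtained is $\Omega(\delta)$. In (b) it is $\Omega(L^{-1/10}(36LK)^{-34\eta})$, which is $\Omega(L^{-1/5})$ because $\eta\ln(36LK)=O(c_0\Lambda)$. Each use of Lemma 7 takes expected time $O((N+M/K)K)$, and the remaining work is $(N+M)L^{O(1)}$. □

### 2.5. Sparse instances

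In a sparse graph, edge sampling cannot pay for a power of $L$. We avoid this cost by using Lemma 5 only on a small random set of vertices. In this subsection $\eta=3\Lambda^{-3}$.

**Lemma 9.** *Let $w$ be a probability distribution on the edges, and put $\nu_x=\frac12\sum_{e\ni x}w_e$. Suppose that $\nu\cdot\chi\ge-2\eta$ for some signature $\chi$. In expected time $(N+M)\Lambda^{O(1)}$ one obtains $h\in[-1,1]^N$ with*

$$\sum_x\nu_xh_x^2\ge c_1,\qquad \mathcal E(h):=\sum_{xz}w_{xz}(h_x+h_z)^2\le C_1\Lambda\eta,$$

*where $c_1>0$ and $C_1\ge1$ are absolute constants.*

**Proof.** Set $h_x=0$ where $\nu_x=0$, and ignore these vertices. Consider the walk that stays put with probability $1/2$ and otherwise crosses an incident edge chosen in proportion to $w$. Its stationary distribution is $\nu$. The *sign* of a walk is $-1$ raised to the number of edges crossed. A walk is *bad* if it crosses an edge with $\chi=-1$ at both ends. These edges have total weight $-\nu\cdot\chi\le2\eta$. A walk from $x$ to $z$ that is not bad has sign $\chi_x\chi_z$.

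Let $\beta$ be a sufficiently small constant, and put $\ell=\lfloor\beta/(2\eta)\rfloor$. A *start* is a pair $(\tau,x)$, where $\tau$ is uniform in $\{0,\dots,\ell-1\}$ and $x$ is drawn from $\nu$. For a random start, the walk of $\tau$ steps from $x$ is bad with probability at most $\beta$.

For a fixed start, let $p(z)$ be the probability of ending at $z$. Let $\tilde p(z)$ be the expectation of the sign times the indicator of that event. Then $\sum_z(p(z)-|\tilde p(z)|)$ is at most twice the probability that the walk from this start is bad.

Given real numbers $h^0_z$, put $h^\tau_x=\sum_z\tilde p(z)h^0_z$, and let $\bar h^\tau$ be $h^\tau$ truncated to $[-1,1]$. Since $h^{\tau+1}_x$ is the mean of $(h^\tau_x-h^\tau_z)/2$ over a random neighbor $z$, all these vectors can be computed in time $O((N+M)\ell)$.

Let $\Phi(s)=s^2/2$ for $|s|\le1$, and $\Phi(s)=|s|-1/2$ otherwise. It is even and convex, and its derivative is truncation to $[-1,1]$. Because this derivative is 1-Lipschitz,

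$$\frac{\Phi(s)+\Phi(s')}2-\Phi\Big(\frac{s+s'}2\Big)\ge\frac{(\Phi'(s)-\Phi'(s'))^2}8.$$

Take $s=h_x^\tau$ and $s'=-h_z^\tau$, and use Jensen's inequality. It follows that $\sum_x\nu_x\Phi(h_x^\tau)$ decreases by at least $\mathcal E(\bar h^\tau)/8$ in step $\tau$. Hence

$$\sum_{\tau<\ell}\mathcal E(\bar h^\tau)\le8\sum_z\nu_z|h^0_z|.$$

It is therefore enough to produce, with constant probability, a vector $h^0$ such that

$$\sum_z\nu_z|h_z^0|=O(\Lambda)\quad\text{and}\quad\mathbb E_{\tau,x}(\bar h^\tau_x)^2=\Omega(1). \tag{5}$$

Indeed, a constant fraction of the vectors $\bar h^\tau$ then meet the first requirement of the lemma, and one of these has $\mathcal E(\bar h^\tau)=O(\Lambda/\ell)=O(\Lambda\eta)$.

Let $q=L^{-C}$ for a sufficiently large constant $C$. Call a start *spread* if $\sum_z\min\{p(z),q\}\ge1/2$.

*Case 1: a start is spread with probability at most $1/2$.* The starts whose walk is bad with probability above $1/8$ have probability at most $8\beta\le1/4$. So, with probability at least $1/4$, a start satisfies

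$$\sum_z\max\{|\tilde p(z)|-q,\,0\}\ge1/4.$$

Draw independent uniform numbers $U_z\in[0,1]$. Put $h_z^0=\pm1/U_z$, with independent random signs, if $U_z\ge q$, and $h_z^0=0$ otherwise. Then $\mathbb E|h_z^0|=\ln(1/q)=O(\Lambda)$.

For a start as above, some term $\tilde p(z)h_z^0$ has absolute value at least 1 with probability at least $1-e^{-1/4}>1/5$. Given this, at least one of the two signs of that term makes $|h_x^\tau|\ge1$. Thus the overall mean of $(\bar h_x^\tau)^2$ is at least $1/40$. Markov's inequality gives (5) with constant probability.

*Case 2: a start is spread with probability above $1/2$.* Form a set $Z$ by taking each vertex independently with probability $q$. Let $X$ be the set of starts with $p(Z)\ge q/4$. It can be computed in time $O((N+M)\ell)$.

For a spread start, $\sum_{z\in Z}\min\{p(z),q\}/q$ has mean at least $1/2$ and variance at most its mean. By the Paley–Zygmund inequality, the start lies in $X$ with probability at least $1/12$. Hence $\Pr[X]\ge1/48$ with probability at least $1/48$ over $Z$. By Markov's inequality, with probability at least $1/48-3/200>0$ we have all of

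$$\Pr[X]\ge\tfrac1{48},\quad|Z|\le200qN,\quad\nu(Z)\le200q,\quad\Pr[\text{walk is bad and ends in }Z]\le200q\beta.$$

Fix such a set $Z$. Generate an equation in unknowns $\sigma\in\{\pm1\}^Z$ as follows. Draw a start conditioned on $X$, and two independent walks from it conditioned on ending in $Z$. If they end at $z,z'$ with signs $s,s'$, the equation is $s\sigma_z=s'\sigma_{z'}$. Rejection sampling takes expected time $O(\ell/q)$ per equation. The assignment $\chi$ violates the equation only if one of the walks is bad, which has probability $O(\beta)$.

Draw $\lceil10|Z|/\beta^2\rceil$ equations, in expected time $O(N\ell)$. By Hoeffding's inequality and a union bound, with probability above $1/2$ every assignment violates a fraction of them that is within $\beta$ of its probability of violation.

Apply Lemma 5 with $\xi=\beta$, giving each unknown that occurs a measure proportional to its number of occurrences. Use two tests. One is the norm test. The other is half the mean of $\|sv_z-s'v_{z'}\|^2$ over the equations, less a constant $O(\beta)$ that makes it non-positive at $\chi$. In time $|Z|L^{O(1)}$, which is $O(N)$ by the choice of $C$, we reach a proposal at which both have value below $\beta$.

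Put $\sigma_z=\operatorname{sign}(g\cdot v_z)$, as in [8]. Only an $O(\beta)$ fraction of the equations involve a vector with $\|v_z\|^2<1/2$. By (2), every other equation fails with probability $O(\|sv_z-s'v_{z'}\|)$. The expected fraction that fails is thus $O(\sqrt\beta)$. For small $\beta$, with constant probability we obtain an assignment $\sigma$ that violates a fresh equation with probability at most $1/4$.

For a start in $X$, let $r=\sum_{z\in Z}\tilde p(z)\sigma_z/p(Z)$. An equation drawn from this start is violated with probability $(1-r^2)/2$. So $r^2$ has mean at least $1/2$ on $X$. Put $h_z^0=\sigma_z/q$ on $Z$, and $h_z^0=0$ elsewhere. Then $\sum_z\nu_z|h^0_z|\le200$, and $|\bar h_x^\tau|\ge|r|/4$ on $X$. This proves (5).

The algorithm alternates the two constructions and abandons any attempt that exceeds a large constant times its time bound. It stops when some $\bar h^\tau$ meets both requirements. □

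**Lemma 10.** *In a $\Lambda^{-3}$-good instance of degeneracy at most $d=L^{O(1)}$, an independent set of measure $\Lambda^{-O(1)}$ can be found in time $O(n+M)$.*

**Proof.** We first show how to find measure $\Omega(\eta)$ in an $\eta$-good instance in time $(N+M)\Lambda^{O(1)}$. Assume that there is an edge. Orient the edges with out-degrees at most $d$, and give each edge the measure of its tail as initial weight. The total weight is at most $d$.

Put $\gamma=\eta/32$, $\theta=1/(16C_1\Lambda)$ and $R=\lceil\gamma^{-2}\ln(d/\eta^2)\rceil$. In each of $R$ rounds, let $w$ be the normalized edge weights, and define $\nu$ as in Lemma 9. There are two types of round.

- If $\|\nu-\pi\|_1\ge\eta$, put $s_x=\operatorname{sign}(\pi_x-\nu_x)$, $a_x=(s_x-\pi\cdot s)/4$ and $h=0$.
- Otherwise $\nu\cdot\chi\ge-2\eta$. Put $a=0$ and take $h$ from Lemma 9. Then $\sum_x\pi_xh_x^2\ge c_1-\eta\ge c_1/2$.

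The *loss* of an edge $xz$ is $a_x+a_z+\theta(h_x+h_z)^2$, which lies in $[-1,1]$. Its mean under $w$ is at most $-\eta/2$ in a round of the first type, and at most $\eta/16$ in a round of the second. Multiply each edge weight by $e^{\gamma\cdot\mathrm{loss}}$. The total weight changes by a factor of at most $\exp(\gamma\cdot\text{mean loss}+\gamma^2)$.

Let $\phi$ be the fraction of rounds of the first type. The edges whose average loss exceeds $\eta/16-\phi\eta/2+2\gamma$ then have total initial weight at most $de^{-\gamma^2R}\le\eta^2$. Delete their tails, which have measure at most $\eta^2$.

Let $\bar a_x$ be the average of $a_x$. Let $v_x$ be the vector of the $R$ values $h_x$, divided by $\sqrt R$. Before the deletion we have $\pi\cdot\bar a=0$. Also $|\bar a_x|\le1/2$ and $\|v_x\|\le1$. Every remaining edge satisfies

$$\bar a_x+\bar a_z+\theta\|v_x+v_z\|^2\le\eta/8-\phi\eta/2. \tag{6}$$

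If $\phi\ge1/2$, the remaining vertices with $\bar a_x>-\eta/16$ are independent. Since $\pi\cdot\bar a=0$, they have measure at least $\eta/9-\eta^2$.

Suppose that $\phi<1/2$. The remaining vertices with $\bar a_x>\eta/16$ are independent, so we are done unless $\pi\{\bar a>\eta/16\}<\eta$. In that case the positive part of $\bar a$ has mean at most $\eta$, and hence so does its negative part. Moreover $\sum_x\pi_x\|v_x\|^2\ge c_1/4$. So the remaining vertices with $\|v_x\|^2\ge c_1/8$ and $\bar a_x\ge-16\eta/c_1$ have measure at least $c_1/16-\eta^2$. By (2) and (6), their normalized vectors satisfy the hypothesis of Lemma 4 with $\lambda=O(\Lambda\eta)=O(\Lambda^{-2})$. As $\ln d=O(\Lambda)$, rounding finds an independent set of constant measure.

Write the time of this method as $O((N+M)/p)$, where $p=\Lambda^{-O(1)}$. It remains to remove the factor $1/p$.

In the given instance, call $x$ *heavy* if $\pi_x>p\Lambda^{-6}/100$. Keep every heavy vertex, with weight $\pi'_x=p\pi_x$. Keep each other vertex independently with probability $p$, with weight $\pi'_x=\pi_x$. The total weight has mean $p$, and $\pi'\cdot\chi$ has mean at least $-p\Lambda^{-3}$. Both have variance at most $p^2\Lambda^{-6}/100$. With probability at least 0.98, both are within $p\Lambda^{-3}$ of their means. The normalized sample is then $\eta$-good.

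There are $\Lambda^{O(1)}$ heavy vertices, so the induced graph has expected size at most $p(N+M)+\Lambda^{O(1)}$. On it the method takes time $O(n+M)$. Since $\pi'\le\pi$, the set it finds has measure $\Omega(p\eta)$ in the given instance. □

### 2.6. The complete algorithm

Let $D$ be a fixed power of $L$ that bounds the factors $L^{O(1)}$ in Lemma 8. We run the following procedure with $\varepsilon=c\varepsilon_1$ and with $\varepsilon=c\varepsilon_2$, where $b$ is a large constant and $c$ a small one. Neither $D$ nor $K$ depends on $b$ or $c$. In both runs $L^{-2}\le\varepsilon\le\Lambda^{-b}$.

```
procedure COVER(ε)
  Apply Lemma 1 to obtain a cover and the instance (H, π);
  Divide the vertices of H into those of degree at most D,
    those of degree in (D, KD], and those of larger degree;
  Let B be a class of largest measure;
  if B is the first class then let A = B
  else
    Apply Lemma 2(ii) to B;
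    Keep the edges of the pairing, and keep each other edge
      with probability 1/D;
    Let A be the set that Lemma 8 finds in this sample;
  Apply Lemma 2(i) to A, and Lemma 10 to H[A];
  Convert any target found into a cover, and output the lightest cover;
end of procedure;
```

Suppose that the cover of Lemma 1 weighs more than $(2-\varepsilon)f^*$ and that Lemma 2 gives no target. We claim that, with constant probability, $A$ is found in time $O(n+m)$, has measure $\Omega(\sqrt\varepsilon)$, and induces a graph of degeneracy at most $6LD$. This is clear when $B$ is the first class.

In the other cases the sample is paired and $\eta$-good with $\eta=152\varepsilon$. It has $N\le2m/D$ vertices and $O(m/D)$ edges in expectation. Lemma 8 is applied as follows.

- If $\varepsilon=c\varepsilon_2$, use part (a). For small $c$ we have $34\eta\ln(6d)\le\frac14\ln\ln d\le\frac12\ln(1/\varepsilon)$. Hence $\delta\ge\sqrt\varepsilon\ge1/L$.
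- If $\varepsilon=c\varepsilon_1$ and $B$ is the second class, use part (a) with the degeneracy bound $KD$. Since $\eta\ln(6KD)=O(c\Lambda)$, we get $\delta\ge L^{-1/5}\ge\sqrt\varepsilon$.
- If $\varepsilon=c\varepsilon_1$ and $B$ is the third class, use part (b). Here $N\le2m/(KD)$, and the measure is again $\Omega(L^{-1/5})$.

Each case takes time $O(m)$. Returning to the measure $\pi$ loses at most a factor of four, and Lemma 3 bounds the degeneracy of $H[A]$. This proves the claim.

By Lemma 2(i), $H[A]$ is $O(\sqrt\varepsilon)$-good, and hence $\Lambda^{-3}$-good when $b>6$. Lemma 10 now finds, in linear time, an independent set whose measure in $H$ is at least $\sqrt\varepsilon\,\Lambda^{-O(1)}$. The exponent does not depend on $b$. Since $\varepsilon\le\Lambda^{-b}$, for large $b$ this measure is at least $14\varepsilon$, and the set is a target.

**Theorem 1.** *There are absolute constants $b,c>0$ and a randomized algorithm for the minimum weight vertex cover problem with the following properties. Let the input have $n\ge16$ vertices, $m$ edges and non-negative weights, and let $d$ be the larger of 16 and its degeneracy. With unit cost real arithmetic and random draws, the algorithm takes $O(n+m)$ time in the worst case. It always returns a cover with $\hat f\le2f^*$, and with probability at least 0.99*

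$$\hat f\le\left(2-c\max\left\{\sqrt{\frac{\ln\ln n}{\ln n}},\ \min\Big\{\frac{\ln\ln d}{\ln d},\frac1{(\ln\ln n)^b}\Big\}\right\}\right)f^*.$$

**Proof.** Stop each run of COVER after a large constant times $n+m$ steps, and check every set for independence before using it. The cover of Lemma 1 is always available, so $\hat f\le2f^*$. By the discussion above, a run achieves $\hat f\le(2-\varepsilon)f^*$ with probability at least a positive constant. Make a constant number of independent runs for each of the two values of $\varepsilon$, and return the lightest cover. □

The term $(\ln\ln n)^{-b}$ can be removed if we allow time $(n+m)(\log n)^{O(1)}$. Put $\varepsilon=c\ln\ln d/\ln d$, apply Lemma 2(ii) to all of $H$, and use Lemma 8(a) without sampling. The calculation in the first case above gives an independent set of measure $\Omega(\sqrt\varepsilon)$, which is a target for small $c$. After a constant number of repetitions, the ratio is at most $2-c\ln\ln d/\ln d$ with probability at least 0.99, for every $d\ge16$.

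## 3. Discussion

The running time of GMM suffices, up to a constant factor, for a ratio of $2-\Omega(\sqrt{\log\log n/\log n})$ on all weighted graphs. It also suffices for an improvement over two of Halperin's order when $\ln d\ge(\ln\ln n)^{b+1}$.

Unlike GMM, our algorithm is randomized, and its constants are far too large for practical use. We do not recover Halperin's leading constant. We also do not know whether his order can be reached in linear time for very small $d$, or whether Theorem 1 has a deterministic counterpart.

## References

[1] S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, in: *Proc. 39th STOC* (2007) 227–236.

[2] S. Arora, S. Rao and U. Vazirani, Expander flows, geometric embeddings and graph partitioning, *J. ACM* **56** (2) (2009).

[3] P. Austrin, S. Khot and M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, *Theory Comput.* **7** (2011) 27–43.

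[4] R. Bar-Yehuda and S. Even, A linear time approximation algorithm for the weighted vertex cover problem, *J. Algorithms* **2** (1981) 198–203.

[5] R. Bar-Yehuda and S. Even, A local-ratio theorem for approximating the weighted vertex cover problem, *Ann. Discrete Math.* **25** (1985) 27–45.

[6] S. Behnezhad, Time-optimal sublinear algorithms for matching and vertex cover, in: *Proc. 62nd FOCS* (2021); arXiv:2106.02942.

[7] C. Borell, Positivity improving operators and hypercontractivity, *Math. Z.* **180** (1982) 225–234.

[8] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* **42** (1995) 1115–1145.

[9] T.F. Gonzalez, A simple LP-free approximation algorithm for the minimum weight vertex cover problem, *Inform. Process. Lett.* **54** (1995) 129–131.

[10] E. Halperin, Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs, *SIAM J. Comput.* **31** (2002) 1608–1623.

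[11] W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* **26** (1984) 189–206.

[12] S. Kale and C. Seshadhri, Combinatorial approximation algorithms for MaxCut using random walks, arXiv:1008.3938 (2010).

[13] G. Karakostas, A better approximation ratio for the vertex cover problem, *ACM Trans. Algorithms* **5** (4) (2009).

[14] D. Karger, R. Motwani and M. Sudan, Approximate graph coloring by semidefinite programming, *J. ACM* **45** (1998) 246–265.

[15] S. Lattanzi, B. Moseley, S. Suri and S. Vassilvitskii, Filtering: a method for solving graph problems in MapReduce, in: *Proc. 23rd SPAA* (2011).

[16] B. Monien and E. Speckenmeyer, Ramsey numbers and an approximation algorithm for the vertex cover problem, *Acta Inform.* **22** (1985) 115–123.

[17] E. Mossel, R. O'Donnell, O. Regev, J.E. Steif and B. Sudakov, Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality, *Israel J. Math.* **154** (2006) 299–336.

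[18] H.N. Nguyen and K. Onak, Constant-time approximation algorithms via local improvements, in: *Proc. 49th FOCS* (2008).

[19] OpenAI, The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math (2026).

[20] J. Sherman, Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut, in: *Proc. 50th FOCS* (2009); arXiv:0908.1379.

[21] Y. Yoshida, M. Yamamoto and H. Ito, An improved constant-time approximation algorithm for maximum matchings, in: *Proc. 41st STOC* (2009).

[22] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: *Proc. 20th ICML* (2003).
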